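# On the Optimal Complexity of Shuffling-Type Gradient Algorithms under Average Star-Smooth-Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffling SGD is known to reach an $\varepsilon$-accurate global solution of an over-parameterized problem in $O(n\varepsilon^{-3/2})$ gradient evaluations when an average PL inequality holds and every component is star-smooth-convex. We show that star-smooth-convexity is needed only on average, and that in this generality the bound is tight. More generally, for components with Lipschitz $q$-th derivatives and small $\varepsilon$, the complexity is $\Theta(n\varepsilon^{-1-1/(2q)})$ for the worst data order. It is $\Theta(\varepsilon^{-1-1/(2q)})$ for Random Reshuffling, and no order does better. This last lower bound holds on one interpolating problem with a convex quadratic objective, simultaneously for all permutations and all epoch-wise schedules with steps at most $2/L$. SGD with replacement needs only $O(\varepsilon^{-1})$ evaluations on the same class.

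## 1 Introduction

Many learning models are trained by solving

$$\min_{w\in\mathbb R^d}\Big\{F(w):=\frac1n\sum_{i=1}^n f_i(w)\Big\},\tag{1}$$

where the losses $f_i$ are smooth but need not be convex. Classical stochastic gradient descent (SGD) draws an independent index at each step. Implementations usually sweep through a permutation of the data instead. The permutation may be fixed (Incremental Gradient), drawn once (Single Shuffling), redrawn at every epoch (Random Reshuffling), or designed from past gradients.

Nguyen and Tran (2023) gave a global guarantee that covers all of these schemes. They assume an average Polyak–Łojasiewicz (PL) inequality, a variance of order $\varepsilon$ at the solution, and a star-smooth-convex condition. With a learning rate of order $\sqrt\varepsilon$, they reach accuracy $\varepsilon$ in $O(n\varepsilon^{-3/2})$ gradient evaluations. They ask whether the assumptions can be relaxed and whether randomized shuffling gives a better result.

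Their two landscape conditions are of different kinds. The PL inequality concerns an average over the data, whereas star-smooth-convexity is imposed on each sample. For independent sampling, an average would suffice in both places. This leads to our question:

> *What is the exact cost of shuffling when both conditions hold only on average? Can a better permutation, a better learning rate, or a smoother model reduce it?*

**Contributions.**

- We prove the $O(n\varepsilon^{-3/2})$ bound under average star-smooth-convexity, and show that it is tight there in both $n$ and $\varepsilon$. Learning rates of order $\sqrt\varepsilon$ are necessary.
- We show that Random Reshuffling removes the factor $n$ for small $\varepsilon$, and that no sequence of permutations improves on it, even if chosen with full knowledge of the problem. Every shuffling scheme is therefore slower than independent sampling by a power of $1/\varepsilon$.
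- We determine the effect of higher-order smoothness. With Lipschitz $q$-th derivatives the exact exponent is $1+\frac1{2q}$. It equals $5/4$ for Lipschitz Hessians and exceeds the exponent of independent sampling for every finite $q$.

The lower bounds concern the averaged class. We make no optimality claim for the smaller class in which each component is star-smooth-convex.

### 1.1 Related Work

**Star-convexity and over-parameterization.** Zhou et al. (2019) study SGD along star-convex paths. Gower et al. (2021) analyze independent sampling for quasar-convex objectives; our $O(\varepsilon^{-1})$ baseline is their type of argument and is not new. For PL objectives with condition number $\kappa$ under a weak growth condition, Fan et al. (2023) obtain $\tilde O(n\kappa^{3/2})$ for Incremental Gradient and $\tilde O(n\kappa+\sqrt n\,\kappa^{3/2})$ for Random Reshuffling. Our hard instances belong to their class. They show that the first bound is tight up to logarithms, and that the power $\kappa^{3/2}$ is unavoidable for every order.

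**Lower bounds for shuffling.** Rajput et al. (2022) and Cha et al. (2023) prove lower bounds for arbitrary permutations. These use constant learning rates and noise at the solution, and they leave shuffling faster than SGD at high accuracy. Kim et al. (2025) show that Incremental Gradient can be slow when the number of epochs is small. Their rotated components are a precedent for our fixed-order example. Our instances have no noise at the solution, and our bounds allow varying learning rates.

**Comparison with independent sampling.** For convex components, Liu (2026) proves that the rate of Random Reshuffling dominates that of SGD. Our results show that convexity of $F$ cannot replace convexity of the components, even under interpolation. Li (2026) obtains sharp rates in the number of epochs when $F$ is strongly convex with a Lipschitz Hessian, after about $\kappa^2$ epochs. In our setting it is the regularity of the components that determines the exponent.

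**Implicit regularization.** Smith et al. (2021) show by backward error analysis that reshuffling with a small step $\gamma$ follows, on average, the loss $F+\frac{\gamma}{4n}\sum_i\|\nabla f_i\|^2$. Beneventano (2023) studies this drift and observes that it can cancel the gradient. This effect is the starting point of our construction. We make it hold for every permutation and control it without a small-step expansion.

## 2 Theoretical Setting

We study the following method. As in the analysis of Nguyen and Tran, the learning rate is fixed within each epoch.

> **Algorithm 1 (Shuffling-type gradient algorithm).** Start from $\tilde w_0$. For $t=1,2,\dots$:
> 1. Choose $\eta_t>0$ and an ordering $(i_1,\dots,i_n)$ of $\{1,\dots,n\}$. Set $w_0=\tilde w_{t-1}$.
> 2. For $k=1,\dots,n$, set $w_k=w_{k-1}-\frac{\eta_t}{n}\nabla f_{i_k}(w_{k-1})$.
> 3. Set $\tilde w_t=w_n$.

Fix an accuracy $\varepsilon>0$ and an integer $q\ge1$. We write $c_q,C_q$ for positive constants that depend only on $q$ and may change between statements.

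**Assumption 1.** Each $f_i^*:=\inf f_i$ is finite. The objective attains its minimum $F_*$ at a point $w_*$ with $\|\tilde w_0-w_*\|\le R$.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz, and each $\nabla^qf_i$ exists and is $L_q$-Lipschitz in operator norm. We set $L_1=L$, so that $q=1$ is ordinary smoothness.

### 2.1 Average PL Condition and Small Variance

**Assumption 3.** For some $\mu>0$ and all $w$,

$$\frac1n\sum_i\|\nabla f_i(w)\|^2\ge2\mu G(w),\qquad\text{where }G(w):=\frac1n\sum_i\,[f_i(w)-f_i^*].$$

**Assumption 4.** $\sigma_*^2:=\frac1n\sum_i\|\nabla f_i(w_*)\|^2\le\mu\varepsilon/2$.

Both conditions come from Nguyen and Tran (2023), who verify the first for networks with an output bias and squared loss. The choice of target accuracy in their Corollary 1 implies the constant $\mu/2$ in the second. Note that $G\ge F-F_*$.

### 2.2 Average Star-Smooth-Convex Condition

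**Assumption 5.** For some $M>0$ and all $w$,

$$\frac1n\sum_i\|\nabla f_i(w)-\nabla f_i(w_*)\|^2\le M\langle\nabla F(w),w-w_*\rangle .$$

***Comparisons.*** A component is star-$M$-smooth-convex if

$$\|\nabla f_i(w)-\nabla f_i(w_*)\|^2\le M\langle\nabla f_i(w)-\nabla f_i(w_*),w-w_*\rangle\quad\text{for all }w.$$

Averaging these inequalities gives Assumption 5. Nguyen and Tran also allow a trajectory-dependent slack term, which we do not consider. Assumption 5 also holds, with $M=2L$, whenever $F$ is star-convex about $w_*$ and $w_*$ minimizes every component.

**Lemma 1.** *Under Assumptions 1–3 and 5, the following hold for all $w$.*

1. *$\frac1n\sum_i\|\nabla f_i(w)\|^2\le2LG(w)$, and $\sqrt G$ is $\sqrt{L/2}$-Lipschitz.*
2. *$G(y)\le G(w)$ for every $y$ on the segment from $w_*$ to $w$.*
3. *$\langle\nabla F(w),w-w_*\rangle\ge(\mu G(w)-\sigma_*^2)/M$.*

*Proof.* A gradient step of size $1/L$ on $f_i$ gives $\|\nabla f_i\|^2\le2L(f_i-f_i^*)$. Averaging yields the first bound and $\|\nabla G\|^2\le2LG$, hence the Lipschitz claim. Assumption 5 makes the radial derivative of $G$ nonnegative, which gives the second statement. Finally,

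$$2\mu G(w)\le\tfrac1n\textstyle\sum_i\|\nabla f_i(w)\|^2\le2M\langle\nabla F(w),w-w_*\rangle+2\sigma_*^2.\qquad\blacksquare$$

## 3 Optimal Complexity of Convergence to a Global Solution

Our bounds involve three dimensionless quantities:

$$\kappa=\frac{LR^2}{\varepsilon},\qquad K=R\Big(\frac{L_q}{\sqrt{L\varepsilon}}\Big)^{1/q},\qquad \zeta=\min\Big\{1,\frac{\mu}{4M}\Big\}.$$

For $q=1$ we have $K=\sqrt\kappa$. Since the case $q=1$ always applies, higher smoothness is useful only when $K\le\sqrt\kappa$. This holds for all small $\varepsilon$.

The progress made by component $i$ toward $w_*$ is measured by

$$\psi_i(y):=\langle\nabla f_i(y),y-w_*\rangle .$$

Its variation is governed by the radial derivative of $\nabla f_i$. By Lemma 1, if the loss at $w$ is small, then the component gradients are small in mean square along the whole segment to $w_*$. A Landau–Kolmogorov type argument then makes their radial derivatives small too.

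**Lemma 2.** *Let Assumptions 1–5 hold. Suppose that $G(w)\ge\varepsilon$ and $\|w-w_*\|\le4R$, and put $S=\sqrt{LG(w)}$. On the ball of radius $S/L$ about $w$, each $\psi_i$ is $B_i$-Lipschitz, where*

$$\Big(\frac1n\sum_iB_i^2\Big)^{1/2}\le C_q(1+K)S .$$

This gives a recursion for the distance to the solution.

**Lemma 3.** *Let $w$ be as in Lemma 2, and run one epoch from $w$ with $\eta\le1/(12L)$. For every order,*

$$\|w_n-w_*\|^2\le\|w-w_*\|^2-\eta\big[2\zeta-C_q(1+K)L\eta\big]G(w).$$

*For a uniformly random order,*

$$\mathbb E\|w_n-w_*\|^2\le\|w-w_*\|^2-\eta\big[2\zeta-C_q(1+K)L\eta/n\big]G(w).$$

**Theorem 1 (Upper bounds).** *Let Assumptions 1–5 hold, and set $\bar\eta=\zeta/(C_qL(1+K))$ with $C_q$ large enough. Each method below produces an iterate with $F-F_*\le\varepsilon$ within the stated number of gradient evaluations. For (a) and (b), this is an epoch iterate $\tilde w_t$.*

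- *(a) Algorithm 1 with arbitrary orders and $\eta_t=\bar\eta$: $\;O\big(n(1+K)\kappa/\zeta^2\big)$.*
- *(b) Random Reshuffling with $\eta_t=\min\{n\bar\eta,1/(12L)\}$, with probability at least $3/4$: $\;O\big(n\kappa/\zeta+(1+K)\kappa/\zeta^2\big)$.*
- *(c) SGD with replacement and step $\zeta/(2L)$, with probability at least $3/4$: $\;O(\kappa/\zeta^2)$.*

*The hidden constants depend only on $q$.*

Our main result shows that shuffling cannot avoid the factor $K$.

**Theorem 2 (Lower bounds).** *Let $q\ge1$, $n\ge2$, and $L,L_q,R,\varepsilon>0$ satisfy $K\le\sqrt\kappa$. In each case below there is an instance, with an initial point, that satisfies Assumptions 1–5 with $M=L$ and $\mu=L/32$. Its components are nonnegative and vanish at $w_*$, and $F$ is a strongly convex quadratic.*

- *(a) **Every order.** Suppose that $K\ge C_qn$. Run $T$ epochs with any orders and any learning rates with $\eta_t/n\le2/L$. If some inner iterate, or some convex combination of inner iterates, has $F-F_*\le\varepsilon$, then*

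$$nT\ge c_qK\kappa\qquad\text{and}\qquad\min_{t\le T}\eta_t\le \frac{C_q\,n}{LK}.$$

- *(b) **Incremental Gradient.** Suppose that $K\ge C_q$ and that every epoch uses the order $(1,\dots,n)$. Then the conclusion of (a) strengthens to*

$$nT\ge c_q\,nK\kappa\qquad\text{and}\qquad\min_{t\le T}\eta_t\le \frac{C_q}{LK}.$$

The instance is fixed before the orders and learning rates are chosen, and the statement is deterministic. Part (a) therefore covers randomized, adaptive, and offline-optimized schemes.

**Corollary 1.** *Fix $q$, $n\ge2$, $L$, $L_q$, $R$, $M\ge L$ and $\mu\le L/32$. For all sufficiently small $\varepsilon$, the worst-case complexity of Algorithm 1 under Assumptions 1–5, with optimally tuned steps $\eta_t/n\le 2/L$, is*

- *$\Theta(nK\kappa)$ for Incremental Gradient and for the worst sequence of orders;*
- *$\Theta(K\kappa)$ for Random Reshuffling and for the best sequence of orders.*

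*The constants depend only on $q$ and $M/\mu$.*

**Table 1.** Gradient evaluations needed for $F-F_*\le\varepsilon$ at small $\varepsilon$, under the average PL and small variance conditions.

| Star-smooth-convexity | Smoothness | Worst order | Random Reshuffling and best order | With replacement |
|---|---|---|---|---|
| Each component (Nguyen and Tran, 2023) | $q=1$ | $O(n\varepsilon^{-3/2})$ | $O(n\varepsilon^{-3/2})$ | |
| **Average (this paper)** | $q=1$ | $\Theta(n\varepsilon^{-3/2})$ | $\Theta(\varepsilon^{-3/2})$ | $O(\varepsilon^{-1})$ |
| **Average (this paper)** | $q=2$ | $\Theta(n\varepsilon^{-5/4})$ | $\Theta(\varepsilon^{-5/4})$ | $O(\varepsilon^{-1})$ |
| **Average (this paper)** | any $q$ | $\Theta(n\varepsilon^{-1-\frac1{2q}})$ | $\Theta(\varepsilon^{-1-\frac1{2q}})$ | $O(\varepsilon^{-1})$ |

***Computational complexity.*** Written out,

$$K\kappa=L^{1-\frac1{2q}}\,L_q^{\frac1q}\,R^{2+\frac1q}\,\varepsilon^{-1-\frac1{2q}}.$$

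The bounds thus match in $n,L,L_q,R$ and $\varepsilon$, without logarithmic factors. In the hard instances, $F$ has condition number $\kappa/128$ and initial value $8\varepsilon$. For $q=1$ and $\kappa\ge Cn^2$, every shuffling scheme therefore needs $\Omega(\kappa^{3/2})$ steps to reduce the loss by a factor of eight. Independent sampling needs $O(\kappa)$.

## 4 Hard Instances

Rescaling the values and the argument of the losses preserves $K$, $\kappa$ and $L\eta_t$. We may therefore take $L=8$ and $R=2$. Set

$$a=\sqrt{2\varepsilon},\qquad \ell=8/K .$$

Then $\kappa=64/a^2$ and $L_q=2a(4/\ell)^q$. The hypothesis $K\le\sqrt\kappa$ becomes $a\le\ell$.

We write $w=(x,z)$ with $x\in\mathbb R$, and start at $(2,0)$. The construction uses unit vectors $v_1,\dots,v_n$ that sum to zero, together with $u_i=\lambda v_i$. There are two choices.

- **Simplex (any order).** Here $z\in\mathbb R^n$, $\langle v_i,v_j\rangle=-1/(n-1)$ for $i\ne j$, and $\lambda=1$. Put $\nu=1/n$.
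- **Circle (order $1,\dots,n$, with $n\ge12$).** Here $z\in\mathbb C\cong\mathbb R^2$, $v_j=\omega^j$ with $\omega=e^{2\pi\mathrm i/n}$, and $\lambda=-e^{-\pi\mathrm i/4}$. Put $\nu=1$.

Let $\delta\le10^{-4}$ be a small constant depending only on $q$, fixed in Lemma 4. The hypotheses on $K$ in Theorem 2 allow us to assume

$$\eta_*:=\frac{10^3\ell}{\delta\nu}\le1.\tag{2}$$

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\varphi(y)=-y\chi(y)$. For $1\le j\le J:=\lfloor1/(4\ell)\rfloor$, let $c_j=2-(4j-2)\ell$, and define

$$b(x)=\delta a\sum_{j=1}^J\varphi\Big(\frac{x-c_j}{\ell}\Big).$$

The summands have non-overlapping supports in $[1,2]$, and $|b|\le2\delta a$. We call $[c_j-\ell,c_j+\ell]$ a *barrier*. On each barrier, $|b|\le\delta a$ and $b'=-s$, where $s:=\delta a/\ell\le\delta$. The components are

$$f_i(x,z)=\underbrace{\tfrac12a^2x^2+\tfrac12\|z+axv_i\|^2}_{Q_i(x,z)}+\underbrace{b(x)\,\chi\Big(\frac{\|z\|^2}{16\ell^2}\Big)\langle u_i,z\rangle}_{p_i(x,z)}.\tag{3}$$

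The perturbations $p_i$ sum to zero, so

$$F(x,z)=a^2x^2+\tfrac12\|z\|^2,\qquad w_*=0 .$$

**Lemma 4.** *For small enough $\delta$, depending only on $q$, the functions (3) are nonnegative, vanish at $0$, and satisfy Assumptions 1–5 with $M=L$ and $\mu=L/32$. If $\eta_t/n\le1/4$ for all $t$, then every iterate has $\|w\|\le3$ and $\|z\|\le3a$, and every step changes $x$ by at most $\ell/10$.*

To reach accuracy $\varepsilon$, the coordinate $x$ must cross every barrier. In the simplex instance, each component already used in an epoch moves $z$ toward all the unused vectors $v_i$. Inside a barrier, the unused components turn this displacement into a push on $x$ away from the solution. By symmetry this happens for every order.

An adaptive scheme might try to reverse the push by using the value of $z$ left by earlier epochs. The next lemma rules this out with a potential function. A *run* is a sequence of consecutive steps of one epoch, each of which starts with $x$ in a given barrier.

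**Lemma 5.** *Let $\eta_t/n\le1/4$ for all $t$. Fix a barrier with center $c$, and put*

$$\alpha=ac,\qquad\Phi(x,z)=x-\frac{s\|z\|^2}{2\alpha}.$$

1. *Any run decreases $x$ by at most $\ell/10$.*
2. *A run that is a complete epoch decreases $\Phi$ by at most $9a^2\eta_*$. If its learning rate is at least $\eta_*$, it does not decrease $\Phi$.*

Large learning rates therefore make no progress through a barrier, and small ones cross it slowly. All remaining proofs are in the Appendix.

## 5 Conclusion and Future Research

The $O(n\varepsilon^{-3/2})$ guarantee for shuffling SGD survives when star-smooth-convexity holds only on average, and it is then optimal. At high accuracy, randomizing the order gains exactly a factor $n$, and higher smoothness lowers the exponent to $1+\frac1{2q}$. No data order closes the remaining gap to independent sampling.

We have not determined the optimal dependence on $M/\mu$, or the complexity of Random Reshuffling at moderate accuracy, where $K\ll n$. Our lower bounds also do not cover momentum, steps above $2/L$, or learning rates that vary within an epoch.

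## References

- P. Beneventano. On the trajectories of SGD without replacement. arXiv:2312.16143, 2023.
- J. Cha, J. Lee, and C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. *ICML*, 2023.
- C. Fan, C. Thrampoulidis, and M. Schmidt. Fast convergence of random reshuffling under over-parameterization and the Polyak-Łojasiewicz condition. arXiv:2304.00459, 2023.
- R. Gower, O. Sebbouh, and N. Loizou. SGD for structured nonconvex functions: Learning rates, minibatching and interpolation. *AISTATS*, 2021.
- Y. Kim, J. Cha, and C. Yun. Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems. arXiv:2506.04126, 2025.
- J. Li. Centered permutation prefixes for SGD with random reshuffling: Sharp rates, Hölder geometry, and composite proximal extensions. arXiv:2609.04578, 2026.
- Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.
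- D. Nagaraj, P. Jain, and P. Netrapalli. SGD without replacement: Sharper rates for general smooth convex functions. *ICML*, 2019.
- L. M. Nguyen and T. H. Tran. On the convergence to a global solution of shuffling-type gradient algorithms. *NeurIPS*, 2023. arXiv:2206.05869.
- S. Rajput, K. Lee, and D. Papailiopoulos. Permutation-based SGD: Is random optimal? *ICLR*, 2022.
- S. L. Smith, B. Dherin, D. Barrett, and S. De. On the origin of implicit regularization in stochastic gradient descent. *ICLR*, 2021.
- Y. Zhou, J. Yang, H. Zhang, Y. Liang, and V. Tarokh. SGD converges to global minimum in deep learning via star-convex path. *ICLR*, 2019.

---

# Appendix

## A Upper bounds: Proofs of Lemma 2, Lemma 3, and Theorem 1

### A.1 Proof of Lemma 2

On the ball we have $\|\nabla f_i(y)\|\le\|\nabla f_i(w)\|+S$ and $\|y-w_*\|\le4R+S/L$. If $q=1$, we may therefore take

$$B_i=\|\nabla f_i(w)\|+2S+4LR .$$

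Since $LR=K\sqrt{L\varepsilon}\le KS$, the claim follows from Lemma 1(1).

Let $q\ge2$ and $r=\|w-w_*\|$. We have $r>0$, because $G(w_*)\le\sigma_*^2/(2\mu)<\varepsilon$. With $e=(w-w_*)/r$,

$$\nabla\psi_i(y)=\nabla f_i(y)+\nabla^2f_i(y)(y-w)+r\,\nabla^2f_i(y)e .$$

On the ball, the first two terms have total norm at most $\|\nabla f_i(w)\|+2S$.

For the third term, Lagrange interpolation gives numbers $d_0,\dots,d_{q-1}$, depending only on $q$, such that $hp'(0)=\sum_kd_kp(kh)$ for all $h>0$ and all polynomials $p$ of degree less than $q$. Apply this to the Taylor polynomial of degree $q-1$ of $u\mapsto\nabla f_i(y-ue)$. Its remainder has norm at most $L_qu^q/q!$, so

$$h\|\nabla^2f_i(y)e\|\le C_q\Big(\sum_{k=0}^{q-1}\|\nabla f_i(y-khe)\|+L_qh^q\Big).$$

Choose $h=\min\{r/q,R/K\}$. Then $L_qh^q\le\sqrt{L\varepsilon}\le S$ and $r/h\le q+4K$. Also, $\|\nabla f_i(y-khe)\|\le\|\nabla f_i(w-khe)\|+S$. Throughout the ball we thus have

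$$\|\nabla\psi_i(y)\|\le B_i:=C_q(1+K)\Big(S+\sum_{k=0}^{q-1}\|\nabla f_i(w-khe)\|\Big).$$

The points $w-khe$ lie on the segment from $w_*$ to $w$. By Lemma 1(1) and (2), $\frac1n\sum_i\|\nabla f_i(w-khe)\|^2\le2S^2$. Minkowski's inequality completes the proof. $\blacksquare$

### A.2 Proof of Lemma 3

Write $\gamma=\eta/n$ and $\Delta=\max_k\|w_k-w\|$. For every order,

$$\Delta\le\gamma\sum_i\big(\|\nabla f_i(w)\|+L\Delta\big)\le\sqrt2\,\eta S+\eta L\Delta .$$

Hence $\Delta\le2\eta S\le S/(6L)$, and all inner iterates lie in the ball of Lemma 2. Moreover,

$$\|\nabla f_i(w_k)\|\le D_i:=\|\nabla f_i(w)\|+S/6,\qquad\frac1n\sum_iD_i^2\le4S^2 .$$

By Lemma 1(1), $G(w_k)\ge(1-\frac1{6\sqrt2})^2G(w)\ge\frac34G(w)$. Lemma 1(3) and $\sigma_*^2\le\mu G(w)/2$ then give

$$\frac1n\sum_i\psi_i(w_k)\ge\zeta G(w)\qquad(0\le k\le n).\tag{4}$$

Expanding the squared distance at each step yields

$$\|w_n-w_*\|^2\le\|w-w_*\|^2-2\gamma\sum_{k=1}^n\psi_{i_k}(w_{k-1})+4\eta\gamma S^2.\tag{5}$$

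*Arbitrary order.* Lemma 2 and (4) imply

$$\sum_k\psi_{i_k}(w_{k-1})\ge\sum_i\big(\psi_i(w)-2\eta SB_i\big)\ge n\zeta G(w)-C_qn\eta(1+K)S^2 .$$

Substituting into (5) and using $S^2=LG(w)$ proves the first claim.

*Random order.* We use an exchange coupling in the spirit of Nagaraj et al. (2019). Fix $k$. For $j\ge k$, symmetry gives $\mathbb E\psi_{i_j}(w_{k-1})=\mathbb E\psi_{i_k}(w_{k-1})$.

For $j<k$, let $w'_{k-1}$ be the iterate obtained after exchanging positions $j$ and $k$ of the order. The exchanged order is also uniform, so

$$\mathbb E\psi_{i_j}(w_{k-1})=\mathbb E\psi_{i_k}(w'_{k-1}).$$

The first $k-1$ indices of the two orders differ only at position $j$. Each common step is $(1+\gamma L)$-Lipschitz, and $(1+\gamma L)^n\le2$. Therefore

$$\|w_{k-1}-w'_{k-1}\|\le2\gamma(D_{i_j}+D_{i_k}).$$

By Lemma 2 and the Cauchy–Schwarz inequality,

$$\big|\mathbb E\psi_{i_j}(w_{k-1})-\mathbb E\psi_{i_k}(w_{k-1})\big|\le2\gamma\,\mathbb E\big[B_{i_k}(D_{i_j}+D_{i_k})\big]\le C_q\gamma(1+K)S^2 .$$

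Averaging over $j=1,\dots,n$ and applying (4) gives

$$\mathbb E\psi_{i_k}(w_{k-1})\ge\zeta G(w)-C_q\gamma(1+K)S^2 .$$

Substituting into (5) proves the second claim. $\blacksquare$

### A.3 Proof of Theorem 1

Take the constant in $\bar\eta$ to be at least $12$ and at least the constant of Lemma 3. Put $r_t=\|\tilde w_t-w_*\|$.

(a) As long as $G(\tilde w_t)>\varepsilon$, Lemma 3 and induction give $r_t\le R$ and $r_{t+1}^2\le r_t^2-\bar\eta\zeta\varepsilon$. This can last for at most $R^2/(\bar\eta\zeta\varepsilon)$ epochs.

(b) Let $\eta$ be the stated learning rate. Let $\mathcal T$ be the first $t$ with $G(\tilde w_t)\le\varepsilon$ or $r_t>4R$. By Lemma 3,

$$r_{t\wedge\mathcal T}^2+\eta\zeta\varepsilon\,(t\wedge\mathcal T)$$

is a nonnegative supermartingale. Hence $\mathbb E\mathcal T\le R^2/(\eta\zeta\varepsilon)$ and $\mathbb Er_{\mathcal T}^2\le R^2$. By Markov's inequality, with probability at least $1-\frac18-\frac1{16}$ we have both $\mathcal T\le8R^2/(\eta\zeta\varepsilon)$ and $r_{\mathcal T}\le4R$. On this event $G(\tilde w_{\mathcal T})\le\varepsilon$.

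(c) If $G(w)>\varepsilon$, Lemma 1 shows that an independent step of size $\gamma=\zeta/(2L)$ satisfies

$$\mathbb E\|w^+-w_*\|^2\le\|w-w_*\|^2-2\gamma\zeta G(w)+2\gamma^2LG(w)\le\|w-w_*\|^2-\gamma\zeta\varepsilon .$$

The stopping argument of (b) applies, with steps in place of epochs. $\blacksquare$

## B Preliminary results for the hard instances

Throughout, (2) gives $a\le\ell\le10^{-3}\delta\nu$. In particular, $sa\le\delta\ell$.

### B.1 Proof of Lemma 4

*Smoothness.* On the support of its $j$-th summand, $p_i$ equals $\delta a\ell$ times the function

$$(y,\xi)\mapsto\varphi(y)\,\chi(\|\xi\|^2/16)\,\langle u_i,\xi\rangle,$$

evaluated at $((x-c_j)/\ell,\,z/\ell)$. This function is supported where $\|\xi\|^2\le32$. By the chain rule, its derivatives of each order are bounded in operator norm independently of the dimension. We can thus fix $\delta$, depending only on $q$, so that

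$$\|\nabla^kp_i\|\le\tfrac14a\ell^{1-k}\qquad(1\le k\le q+1).\tag{6}$$

Since $0\preceq\nabla^2Q_i\preceq2I$ and $a\le\ell$, each $f_i$ is $8$-smooth. For $q\ge2$ we have $\|\nabla^{q+1}f_i\|\le a\ell^{-q}\le L_q$.

*Interpolation.* Since $p_i$ vanishes unless $x\in[1,2]$, we have $|p_i|\le2\delta a|x|\|z\|$. Hence

$$f_i\ge a^2x^2+\tfrac12\|z\|^2-(1+2\delta)a|x|\|z\|\ge0=f_i(0).$$

It follows that $\sigma_*=0$ and $G=F$.

*Assumptions 3 and 5.* Smoothness and nonnegativity give

$$\tfrac1n\textstyle\sum_i\|\nabla f_i(w)\|^2\le2LF(w)=L\langle\nabla F(w),w\rangle,$$

so we may take $M=L$. Next, $\frac1n\sum_i\|\nabla_zQ_i\|^2=\|z\|^2+a^2x^2\ge F$, while (6) gives $\|\nabla p_i\|\le a|x|/4\le\sqrt F/4$. By Minkowski's inequality, $\frac1n\sum_i\|\nabla f_i\|^2\ge\frac9{16}F$. Thus we may take $\mu=1/4=L/32$.

*Iterates.* Suppose that $\|w\|\le3$ and $\|z\|\le3a$, as holds initially. The cutoff in (3) then equals $1$ near $z$. A step of size $\gamma\le1/4$ on $f_i$ reads

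$$\begin{aligned}z^+&=(1-\gamma)z-\gamma A(x)v_i,\qquad\text{where }A(x):=ax+\lambda b(x),\\ x^+&=x-\gamma b'(x)\langle u_i,z\rangle-\gamma\big(2a^2x+a\langle v_i,z\rangle\big).\end{aligned}\tag{7}$$

We have $|A(x)|\le3a$ for $|x|\le3$, so $\|z^+\|\le3a$. The last bracket in (7) is at most $9a^2$ in absolute value. Together with (6), this gives

$$|x^+-x|\le\gamma(a/4+9a^2)\le\ell/10 .$$

If $x\in[1,2]$, then $\|w^+\|\le2+\ell/10+3a\le3$. Otherwise $w^+=(I-\gamma\nabla^2Q_i)w$, so $\|w^+\|\le\|w\|$. Induction completes the proof. $\blacksquare$

### B.2 Estimates for one run

Consider a run of $m\le n$ steps, with iterates $(x_k,z_k)_{k=0}^m$ and distinct indices $i_1,\dots,i_m$. Let $\eta$ be the learning rate of its epoch, and write

$$\gamma=\frac\eta n,\quad\rho=1-\gamma\ge\frac34,\quad\beta=\rho^n,\quad\tau=\min\{1,\eta\},\quad A_k=A(x_k).$$

Define

$$W=\gamma\sum_{k=1}^m\langle u_{i_k},z_{k-1}\rangle .$$

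By (7),

$$x_m-x_0\ge sW-9a^2\gamma m,\qquad z_k=\rho z_{k-1}-\gamma A_{k-1}v_{i_k}.\tag{8}$$

Recall that $\alpha=ac\in[a,2a]$. For $0\le k<m$ we have

$$|A_k-\alpha|\le2\delta a,\qquad|A_k-A_0|\le4\delta a\tau.\tag{9}$$

The first bound holds because $|A_k-\alpha|\le a\ell+\delta a$. It implies the second when $\eta\ge1$. When $\eta<1$, we use that $A$ is $2\delta$-Lipschitz on the barrier and that $|x_k-x_0|\le\eta(3sa+9a^2)\le12\delta a\eta$.

**Lemma 6.** *If $m=n$, there is a number $P\ge\nu\eta\tau/24$ such that, with $H=\sqrt{0.7(1-\beta)P}$,*

$$W\ge0.95\,\alpha P-H\|z_0\|,\qquad\|z_n\|\le\beta\|z_0\|+\alpha H .$$

*Proof for the simplex.* For real numbers $t_1,\dots,t_n$ and any order,

$$\Big\|\sum_kt_kv_{i_k}\Big\|^2=\frac n{n-1}\Big(\sum_kt_k^2-\frac1n\Big(\sum_kt_k\Big)^2\Big).\tag{10}$$

In a run of any length the indices are distinct, so (8) and (9) give

$$\begin{aligned}\langle v_{i_k},z_{k-1}\rangle&=\rho^{k-1}\langle v_{i_k},z_0\rangle+\frac\gamma{n-1}\sum_{j=1}^{k-1}\rho^{k-1-j}A_{j-1}\\&\ge\rho^{k-1}\langle v_{i_k},z_0\rangle+(1-2\delta)\alpha\,\frac{1-\rho^{k-1}}{n-1}.\end{aligned}\tag{11}$$

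Now let $m=n$, and define

$$\theta=\frac1n\sum_{k=0}^{n-1}\rho^k=\frac{1-\beta}\eta,\qquad P=\frac{n\gamma}{n-1}(1-\theta),\qquad h=\Big\|\gamma\sum_k\rho^{k-1}v_{i_k}\Big\|.$$

Summing (11) gives

$$W\ge(1-2\delta)\alpha P-h\|z_0\| .$$

Convexity of $k\mapsto\rho^k$ gives

$$1-\theta\ge\tfrac12(1-\rho^{n-1})\ge\tfrac12(1-e^{-\eta/2})\ge\tau/6,$$

so $P\ge\gamma\tau/6=\nu\eta\tau/6$. By (10),

$$h^2=\frac{n\gamma}{n-1}(1-\beta)\Big(\frac{1+\beta}{1+\rho}-\theta\Big).$$

Since $\theta\ge\rho^{n-1}$,

$$\frac{1+\beta}{1+\rho}-\theta=(1-\theta)-\frac{\rho(1-\rho^{n-1})}{1+\rho}\le\frac{1-\theta}{1+\rho}.$$

Therefore $h^2\le\frac23(1-\beta)P\le H^2$, which proves the bound on $W$.

Next,

$$z_n=\beta z_0-\gamma\sum_k\rho^{n-k}A_{k-1}v_{i_k}.$$

If every $A_{k-1}$ is replaced by $A_0$, the second term has norm $A_0h$ by (10). By (9) and (10), the error in this replacement has squared norm at most

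$$2(4\delta a\tau)^2\gamma^2\sum_{k=0}^{n-1}\rho^{2k}\le32\delta^2a^2\tau^2\gamma(1-\beta)\le192\,\delta^2\alpha^2(1-\beta)P .$$

Hence

$$\|z_n\|\le\beta\|z_0\|+\big(\sqrt{2/3}+16\delta\big)\alpha\sqrt{(1-\beta)P}\le\beta\|z_0\|+\alpha H .$$

*Proof for the circle.* First consider a run of any length, with $i_k=j+k$. Put $y_k=\omega^{-(j+k+1)}z_k$ and $g=\gamma/(\omega-\rho)$. Then

$$\langle u_{i_k},z_{k-1}\rangle=\operatorname{Re}(\bar\lambda y_{k-1}),\qquad\omega y_k=\rho y_{k-1}-\gamma A_{k-1}.$$

Solving this recursion and using (9), we obtain

$$y_k=-gA_0+(\rho/\omega)^k(y_0+gA_0)+e_k,\qquad|e_k|\le4\delta a\tau(1-\beta).\tag{12}$$

The quantity $n^2|\omega-\rho|^2=\eta^2+4\rho n^2\sin^2(\pi/n)$ lies between $\eta^2+27$ and $\eta^2+40$. Hence

$$\tau/7\le|g|\le\min\{1,\eta/5\},\qquad|e_k|\le28\delta\alpha(1-\beta)|g|.\tag{13}$$

The argument of $\omega-\rho$ lies in $(0,\pi/2+\pi/n]$. As $n\ge12$, the argument of $-\bar\lambda g=e^{\pi\mathrm i/4}g$ lies in $[-\pi/3,\pi/4]$. Thus $\operatorname{Re}(-\bar\lambda g)\ge|g|/2$. Summing (12) over $0\le k<m$ now gives

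$$W\ge\big(\tfrac12-30\delta\big)\gamma m\,\alpha|g|-|g|\,\big|1-(\rho/\omega)^m\big|\,\big(\|z_0\|+|g||A_0|\big).\tag{14}$$

Let $m=n$, so that $(\rho/\omega)^m=\beta$. Define $h=(1-\beta)|g|$ and $P=\frac3{10}\eta|g|$. By (13),

$$P\ge\frac{\eta\tau}{24},\qquad h|g|\le\frac23P,\qquad h^2=(1-\beta)h|g|\le\frac23(1-\beta)P .$$

Therefore (14) yields

$$W\ge\Big(\tfrac53-100\delta-\tfrac23(1+2\delta)\Big)\alpha P-h\|z_0\|\ge0.95\,\alpha P-H\|z_0\| .$$

Finally, (12) gives $y_n=\beta y_0-(1-\beta)gA_0+e_n$. Hence

$$\|z_n\|\le\beta\|z_0\|+(1+30\delta)\alpha h\le\beta\|z_0\|+\alpha H.\qquad\blacksquare$$

## C Lower bounds: Proofs of Lemma 5, Theorem 2, and Corollary 1

### C.1 Proof of Lemma 5

*Statement 1.* For the simplex, (11) gives $W\ge-\|z_0\|\ge-3a$. By (2), $a^2\gamma m\le n\ell^2\le\delta\ell$. Thus (8) gives $x_m-x_0\ge-12\delta\ell$.

For the circle, (13) and (14) give $W\ge\gamma m\,a\tau/28-12a$. Hence

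$$x_m-x_0\ge\gamma m\,a^2\Big(\frac{\delta\tau}{28\ell}-9\Big)-12sa .$$

If $\eta\ge1$, the first term is nonnegative by (2). If $\eta<1$, it is at least $-9a^2\ge-9\delta\ell$. In all cases, $x_m-x_0\ge-21\delta\ell\ge-\ell/10$.

*Statement 2.* By Young's inequality,

$$2\alpha H\|z_0\|\le(1-\beta)\|z_0\|^2+0.7\alpha^2P .$$

By Lemma 6 and convexity of the square,

$$\|z_n\|^2\le\beta\|z_0\|^2+\frac{\alpha^2H^2}{1-\beta}=\beta\|z_0\|^2+0.7\alpha^2P .$$

Combining these with the bound on $W$ in Lemma 6 eliminates $z_0$ from the right-hand side:

$$2\alpha W+\|z_0\|^2-\|z_n\|^2\ge(1.9-0.7-0.7)\,\alpha^2P=\tfrac12\alpha^2P .$$

Now use (8), $\alpha\ge a$ and $P\ge\nu\eta\tau/24$ to obtain

$$\Phi(x_n,z_n)-\Phi(x_0,z_0)\ge\frac{s\alpha P}4-9a^2\eta\ge a^2\eta\Big(\frac{\delta\nu\tau}{96\ell}-9\Big)\ge9a^2\eta\Big(\frac\tau{\eta_*}-1\Big).$$

Since $\eta_*\le1$, the last expression is nonnegative when $\eta\ge\eta_*$. Otherwise it is at least $-9a^2\eta_*$. $\blacksquare$

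### C.2 Proof of Theorem 2

For (a), use the simplex. For (b), use the circle if $n\ge12$. If $n<12$, part (b) follows from (a) after changing the constants. Since $\ell=8/K$, condition (2) holds once $C_q$ is large enough. Lemma 4 supplies the stated properties of the instance, and the restriction $\eta_t/n\le2/L$ reads $\eta_t/n\le1/4$.

Every point with $x\ge1$ has $F\ge a^2=2\varepsilon$. So if an iterate or a convex combination of iterates is $\varepsilon$-accurate, then some iterate has $x<1$.

Number all the steps consecutively, and fix a barrier with center $c$. Let $k_2$ be the first time at which $x<c-\ell$. Let $k_1-1$ be the last earlier time at which $x>c+\ell$; it exists because $x$ starts at $2$. Every step from time $k_1$ to time $k_2$ starts in the barrier. Since a step changes $x$ by at most $\ell/10$,

$$x_{k_1}-x_{k_2}\ge1.9\,\ell .$$

These time intervals are disjoint for different barriers. Indeed, at time $k_2$ we have $x\ge c-1.1\ell$, which is still to the right of the next barrier.

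The steps from $k_1$ to $k_2$ form at most two incomplete runs and some number $E$ of consecutive complete epochs. By Lemma 5(1), the complete epochs decrease $x$ by at least $1.7\ell$. At every iterate,

$$0\le x-\Phi\le\tfrac92sa\le\ell/10 .$$

The complete epochs therefore decrease $\Phi$ by at least $\ell$. By Lemma 5(2), one of them has learning rate below $\eta_*$, and

$$E\ge\frac{\ell}{9a^2\eta_*}=\frac{\delta\nu}{9000\,a^2}.$$

Summing over the $J\ge1/(8\ell)$ barriers, and using $K\kappa=512/(a^2\ell)$, we conclude that

$$T\ge\frac{\delta\nu}{72000\,a^2\ell}\ge c_q\,\nu K\kappa,\qquad L\min_{t\le T}\eta_t<8\eta_*\le\frac{C_q}{\nu K}.$$

Setting $\nu=1/n$ proves (a), and setting $\nu=1$ proves (b). $\blacksquare$

### C.3 Proof of Corollary 1

As $\varepsilon\to0$, $K$ grows like $\varepsilon^{-1/(2q)}$. Thus $C_qn\le K\le\sqrt\kappa$ for all small $\varepsilon$, with equality on the right when $q=1$. In this range, parts (a) and (b) of Theorem 1 give $O(nK\kappa)$ and $O(K\kappa)$. The second bound also shows that a sequence of orders with this complexity exists for every instance.

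The instances of Theorem 2 remain admissible when $M$ is increased or $\mu$ is decreased. Parts (b) and (a) of that theorem give the respective matching lower bounds. $\blacksquare$
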